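# Sharp Degree Bounds for Polynomial Threshold Functions of Majorities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give upper and lower bounds, with explicit leading constants, on the polynomial threshold degree of an arbitrary monotone function of $k$ majorities on $n$ bits each, for $k\le(\ln n)^{0.9}$. The bounds depend on a weighted spectral sensitivity of the outer function, and they agree within a factor $2+o(1)$ whenever this parameter grows. They agree within $1+o(1)$ for read-once formulas and unweighted threshold gates. For example, an AND of $k$ majorities has degree $(1+o(1))\,k\ln k\ln n/\pi^2$. For the AND of two majorities we determine the degree up to an additive constant: it is $\frac{\sqrt2}{\pi}\ln n+O(1)$.

**Keywords:** polynomial threshold functions, majority, spectral sensitivity, amoebas

## 1. INTRODUCTION

A real polynomial *sign-represents* a function $f:\{-1,1\}^k\to\{-1,1\}$ if it is nonzero and has the sign of $f$ at every input. The least degree of such a polynomial is written $\mathrm{thr}(f)$. For odd $n$, let $f\circ\mathsf{MAJ}_n$ be $f$ applied to the majorities of $k$ disjoint blocks of $n$ bits.

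A single majority has threshold degree 1. How the degree grows when majorities are combined is one of the oldest questions about this model. It underlies the closure properties of PP and algorithms for learning intersections of halfspaces [4, 7].

### 1.1 Previous work

The most studied case is the AND of two majorities.

- Minsky and Papert [10] showed that its degree is unbounded.
- Beigel, Reingold and Spielman [4] obtained the upper bound $O(\log n)$ from rational approximations to the sign function.
- O'Donnell and Servedio [11, Theorem 17] proved the lower bound $\Omega(\log n/\log\log n)$ and conjectured $\Omega(\log n)$.
- Sherstov [13] proved the conjecture. He converted a degree-$d$ sign-representation into rational approximants of degree $4d$, which determines the answer up to a constant factor.

For the AND of $k$ majorities, rational approximation gives $O(k\log k\log n)$ [4, 7]. Sherstov's conversion extends to halfspaces and read-once formulas of $k$ functions [13, Theorem 1.5], but for majorities the resulting lower bound does not grow with $k$. His later work [14] treats an OR of many copies of a function through one-sided approximation. These results do not identify a leading constant.

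### 1.2 Our results

- **Every monotone outer function.** Let $f$ be monotone and depend on all of its $k\le(\ln n)^{0.9}$ variables. With $\Lambda=\Lambda(f)\in[1,k]$ as in Definition 2, we prove
$$\ln\Lambda-\ln\ln(e\Lambda)-O(1)\ \le\ \frac{\pi^2}{2}\cdot\frac{\mathrm{thr}(f\circ\mathsf{MAJ}_n)}{k\ln n}\ \le\ 2\ln\Lambda+O(1).$$

- **Sharp constants for many majorities.** In the same range, as $k\to\infty$, the degree is $(1+o(1))\,k\ln k\ln n/\pi^2$ for every read-once AND/OR formula, whatever its shape. For the gate "at least $t$ out of $k$", the factor $\ln k$ is replaced by $\ln(t(k-t+1))$. Thus a majority of majorities needs asymptotically twice the degree of an AND of majorities.

- **Two majorities.** We prove
$$\mathrm{thr}(\mathsf{AND}_2\circ\mathsf{MAJ}_n)=\frac{\sqrt2}{\pi}\ln n+O(1).$$
This sharpens both the lower bound of [13] and the upper bound of [4]. We also show that adding the degrees of two rational approximants must lose a factor of $\sqrt2$.

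### 1.3 Our techniques

The general lower bound uses the calculation by which Stieltjes [15] showed that the log-normal distribution is not determined by its moments. Multiplying its density by a suitable cosine has the same effect on polynomials as reflecting it to the negative axis and scaling it down. This relates the averages of a polynomial over neighboring orthants. To control *total* degree, we center the distributions according to an extremal monomial of the polynomial.

For two majorities we study the complex zeros of the polynomial. The sign pattern forces their *amoeba* to cover most of a square of side $\ln n$, and we apply the Hessian inequality of Passare and Rullgård [12]. The matching construction is the equation of a rational curve, modeled on the genus zero Harnack curves of Kenyon and Okounkov [6]. Harnack curves are natural candidates because their amoebas have maximal area [9]. One explicit harmonic map gives the additive constant in both directions.

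### 1.4 Organization

Section 2 defines $\Lambda$. Sections 3 and 4 prove the upper and lower bounds for general outer functions. Section 5, which is independent of those two sections, treats two majorities. Section 6 lists open problems.

## 2. PRELIMINARIES

Throughout, $n\ge3$ is odd, $L=\ln n$, and $Z_n$ is the set of odd integers in $[-n,n]$. The value $1$ means TRUE. All implied constants are absolute. We use symmetrization in the following form.

**Fact 1** ([10]; see [13, Proposition 2.6]). *$\mathrm{thr}(f\circ\mathsf{MAJ}_n)$ is the least total degree of a real polynomial $p$ with $\operatorname{sgn}p(x)=f(\operatorname{sgn}x_1,\dots,\operatorname{sgn}x_k)$ for all $x\in Z_n^k$.*

For $s\in\{-1,1\}^k$, let $s^S$ be $s$ with the coordinates in $S$ negated, and let $s^i=s^{\{i\}}$. Coordinate $i$ is *sensitive* at $s$ if $f(s^i)\ne f(s)$. A *certificate* for $s$ is a set of coordinates whose values in $s$ determine $f$.

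**Definition 2.** *For $w\in\mathbf R_{\ge0}^k$, let $A(w)$ be the symmetric $2^k\times2^k$ matrix whose $(s,s^i)$ entry is $w_i$ when $i$ is sensitive at $s$, and whose other entries are zero. With $\|\cdot\|$ the spectral norm, put*
$$\Lambda(f)=\inf\Big\{\|A(w)\|:\ \prod_iw_i=1\Big\}.$$

The unweighted norm $\|A(1,\dots,1)\|$ is the *spectral sensitivity* of $f$ [8, 1].

**Proposition 3.** *If $f$ depends on all its variables, there is $\gamma\in[1/k,1]^k$ with $\|A(\gamma)\|=1$ and $\prod_i\gamma_i=\Lambda(f)^{-k}$, such that*
$$\sum_i g_i/\gamma_i\le k\,\|A(g)\|\qquad\text{for all }g\in\mathbf R^k_{\ge0}.\tag{1}$$

*Proof.* The set $\{g\ge0:\|A(g)\|\le1\}$ is closed and convex, lies in $[0,1]^k$, and contains the standard basis vectors. Let $\gamma$ maximize $\sum\ln g_i$ on it. Homogeneity gives the two equalities. The derivative at $\gamma$ toward any $g$ in the set is $\sum g_i/\gamma_i-k$. It is nonpositive, which gives (1). Applying (1) to the basis vectors gives $\gamma_i\ge1/k$. □

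## 3. UPPER BOUNDS FOR FUNCTIONS OF MAJORITIES

This section refines the method of [4] by allowing different errors on the two sides of each majority.

**Theorem 4.** *Let $a,b\in(0,1]^k$. Suppose every true input of $f$ has a certificate $S$ with $\sum_{i\in S}a_i\le1$, and every false input has a certificate $S$ with $\sum_{i\in S}b_i\le1$. Then*
$$\mathrm{thr}(f\circ\mathsf{MAJ}_n)\le\frac{\ln 4n}{\pi^2}\Big(\sum_i\ln\frac1{a_ib_i}+O(k)\Big).$$

We need the following classical bound.

**Fact 5** (Zolotarev; see [3]). *For each $D\ge1$ there is a real polynomial $q$ of degree $D$, positive on $[1,n]$, with*
$$|q(-x)|\le2\exp\Big(-\frac{\pi^2D}{2\ln4n}\Big)\,q(x)\qquad(1\le x\le n).$$

*Proof of Theorem 4.* Put $g_i=\sqrt{a_ib_i}/9$ and $\beta_i=\sqrt{b_i/a_i}$. Take $q_i$ from Fact 5 with degree $D_i=\lceil\frac2{\pi^2}\ln(4n)\ln(2/g_i)\rceil$, and let $Q_i(x)=q_i(x)+g_iq_i(-x)$. For $1\le x\le n$ we have $Q_i(x)>0$ and $0\le Q_i(-x)\le3g_iQ_i(x)$.

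Given $x\in Z_n^k$, choose independent signs $\sigma_i$ with
$$\Pr[\sigma_i=1]=\frac{\beta_iQ_i(x_i)}{\beta_iQ_i(x_i)+Q_i(-x_i)}.$$
The probability that $\sigma_i\neq\operatorname{sgn}x_i$ is at most $a_i/3$ if $x_i>0$, and at most $b_i/3$ if $x_i<0$.

We apply this theorem only to monotone $f$, and **monotonicity is a standing hypothesis in this section and the next**. A certificate for a true input may therefore be reduced to its positive coordinates, and a certificate for a false input to its negative coordinates. By a union bound over the certificate, $f(\sigma)=f(\operatorname{sgn}x)$ with probability at least $2/3$.

So $\mathbf E f(\sigma)$ has the correct sign. Multiplying it by the $k$ positive denominators gives a polynomial of degree at most $\sum D_i$. □

## 4. A LOWER BOUND FOR MONOTONE FUNCTIONS OF MAJORITIES

**Theorem 6.** *Let $f$ be monotone and depend on all of its $k\le(\ln n)^{0.9}$ variables, and let $\Lambda=\Lambda(f)$. Then*
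$$\mathrm{thr}(f\circ\mathsf{MAJ}_n)\ge\frac{2k\ln n}{\pi^2}\big(\ln\Lambda-\ln\ln(e\Lambda)-O(1)\big).$$

Combining this with Theorem 4 gives the first two results of Section 1.2.

**Corollary 7.** *Under the same hypotheses, let $\tau=\pi^2\,\mathrm{thr}(f\circ\mathsf{MAJ}_n)/(k\ln n)$.*

1. *We always have $\tau\le4\ln\Lambda+O(1)$.*
2. *If $f$ is a read-once AND/OR formula and $k\ge3$, then $\tau=\ln k+O(\ln\ln k)$.*
3. *If $f$ is "at least $t$ out of $k$" and $k\ge3$, then $\tau=\ln(t(k-t+1))+O(\ln\ln k)$.*

*Proof.* In each case below $a_ib_i\ge k^{-4}$, so replacing $\ln4n$ by $\ln n$ in Theorem 4 changes the bound on $\tau$ by $O(1)$.

(1) Take $a_i=b_i=\gamma_i^2$. Every true input lies above a minimal true input $s$. The positive coordinates of $s$ form a certificate and are all sensitive at $s$. Their total weight is at most 1, because row $s$ of $A(\gamma)$ has norm at most 1. False inputs are symmetric.

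(2) We construct weights with $a_ib_i=1/k$ by induction, starting from $a=b=1$ at a leaf. At an AND of subformulas of sizes $k_j$, multiply the $a$-weights in the $j$th subformula by $k_j/\sum_lk_l$. At an OR, do this to the $b$-weights. The certificate conditions are preserved.

For the lower bound we show $\|A(w)\|^2\ge\sum w_i^2$, as in [2]. This gives $\Lambda\ge\sqrt k$. Consider an AND whose $j$th subformula has norm $\lambda_j$, attained by unit vectors $x_j$ on its true inputs and $y_j$ on its false inputs. Let $x=\bigotimes x_j$, and obtain $y_j'$ from $x$ by replacing $x_j$ with $y_j$. The $y'_j$ are orthonormal and $x^TA(w)y_j'=\lambda_j$. Hence $\|A(w)\|^2\ge\sum\lambda_j^2$. An OR is symmetric.

(3) Take $a_i=1/t$ and $b_i=1/(k-t+1)$. The uniform unit vectors on levels $t$ and $t-1$ give $\|A(w)\|\ge\frac1k\sum_iw_i\sqrt{t(k-t+1)}$. Hence $\Lambda\ge\sqrt{t(k-t+1)}$. □

### 4.1 Proof of Theorem 6

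We may assume that $n$ exceeds an absolute constant, since otherwise $k$ is bounded and the claim is vacuous. Let $p=\sum c_\alpha x^\alpha$ be as in Fact 1, of degree $d\ge1$. Since $\Lambda\le k$, we may also assume $d\le kL\ln k\le L^{1.9}\ln L$.

Put $\epsilon=1/\ln L$ and $\ell=\epsilon L$. Call a quantity *moderate* if it is at most $\exp(O(L^{1.95}))$. A moderate quantity times $e^{-\epsilon\ell^2/10}$ is $o(1)$.

We first state the one-dimensional identity. For $1\le h\le\ln L$ and $2\ell\le b\le L-2\ell$, let $\nu_{h,b}$ be the measure that places mass
$$\frac2x\sqrt{\frac h{2\pi}}\,e^{-hz^2/2}\quad\text{at}\quad z=\ln x-b,$$
for each positive odd $x$ with $|z|\le\ell$. All these $x$ lie in $Z_n$. Define
$$\Theta_h(j)=\max_{|z|\le\ell}\Big(jz-\frac{hz^2}2\Big)=\int_0^{|j|}\min(y/h,\ell)\,dy .$$

**Lemma 8.** *For an integer $j$, let $m(j)=\int e^{jz}\,d\nu_{h,b}$ and $m'(j)=\int e^{jz}\cos(\pi hz)\,d\nu_{h,b}$. Then $|m'(j)|\le m(j)\le L^2e^{\Theta_h(j)}$, and*
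$$\big|m'(j)-(-1)^je^{-\pi^2h/2}\,m(j)\big|\le e^{(1+\epsilon)\Theta_h(j)-\epsilon\ell^2/10}.$$

The proof is in Section 4.2.

**Choosing a monomial.** With $\gamma$ from Proposition 3, put
$$T_i=\ln(e/\gamma_i),\qquad g_i=T_i\gamma_i,\qquad h_i=\frac2{\pi^2}\ln\frac1{g_i}.$$
Then $\gamma_i\le g_i\le1$ and $0\le h_i\le\min(T_i,\ln L)$. By concavity of the logarithm,
$$\sum_ih_i\ge\frac{2k}{\pi^2}\big(\ln\Lambda-\ln\ln(e\Lambda)\big).\tag{2}$$

Call $i$ *active* if $h_i\ge1$. Define convex functions $\psi_i$ on $[0,\infty)$ by $\psi_i(0)=0$ and
$$\psi_i'(y)=\begin{cases}\min\{2\ell+(1+\epsilon)y/h_i,\ L-2\ell\}&\text{if $i$ is active,}\\ 2\ell&\text{otherwise.}\end{cases}$$
Let $\alpha^*$ maximize $|c_\alpha|\exp\sum_i\psi_i(\alpha_i)$, and put $b_i=\psi_i'(\alpha_i^*)$. Let $I$ be the set of active $i$ with $b_i\le L-4\ell$. By the formula for $\psi_i'$,
$$\alpha_i^*\ge(1-7\epsilon)h_iL\qquad\text{for every active }i\notin I.\tag{3}$$
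It remains to show that $I$ is small.

For $j\ge-\alpha_i^*$ let $\Gamma_i(j)=\psi_i(\alpha_i^*+j)-\psi_i(\alpha_i^*)-jb_i$. Convexity gives $\Gamma_i\ge0$. For $i\in I$ we have $|\psi_i'(\alpha^*_i+y)-b_i|\ge(1+\epsilon)\min(|y|/h_i,\ell)$, and so
$$\Gamma_i(j)\ge(1+\epsilon)\Theta_{h_i}(j)\qquad(i\in I).\tag{4}$$

Substitute $x_i=s_ie^{b_i+z_i}$ in $p$, where $s\in\{-1,1\}^k$, and divide by the positive number $|c_{\alpha^*}|e^{\alpha^*\cdot(b+z)}$. The result is
$$\tilde p(s,z)=\sum_\alpha\tilde c_\alpha\,s^\alpha\prod_ie^{j_iz_i-\Gamma_i(j_i)},\qquad j=\alpha-\alpha^*.\tag{5}$$
The choice of $\alpha^*$ gives $|\tilde c_\alpha|\le1=|\tilde c_{\alpha^*}|$.

**Averaging over orthants.** For $i\in I$ let $\nu_i=\nu_{h_i,b_i}$ and $\chi_i(z)=(-1)^{\alpha_i^*}\cos(\pi h_iz_i)$. For $i\notin I$ let $\nu_i$ be the counting measure on the points $\ln x-b_i\in[0,1]$ with $x$ odd. On the support of $\nu=\prod\nu_i$, the function $\tilde p(s,\cdot)$ has sign $f(s)$. Hence
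$$P_s:=f(s)\int\tilde p(s,z)\,d\nu>0 .$$

**Claim 9.** *For every $s$, the quantity $1/P_s$ is moderate.*

**Claim 10.** *For every $s$ and every $S\subseteq I$,*
$$\Big|\int\tilde p(s,z)\prod_{i\in S}\chi_i\,d\nu-f(s^S)P_{s^S}\prod_{i\in S}g_i\Big|$$
*is at most a moderate quantity times $e^{-\epsilon\ell^2/10}$.*

We finish the proof assuming the claims. Let $S(s)$ be the set of coordinates in $I$ that are sensitive at $s$. Since $f$ is monotone, $f(s^S)=-f(s)$ for *every* nonempty $S\subseteq S(s)$. Since $2^k$ is moderate, the two claims give
$$0\le f(s)\int\tilde p(s,z)\prod_{i\in S(s)}(1+\chi_i)\,d\nu\ \le\ 2P_s-\sum_{\emptyset\ne S\subseteq S(s)}P_{s^S}\prod_{i\in S}g_i .$$
Keep only the singletons in the last sum. This gives $A(g_I)P\le2P$ entrywise, where $g_I$ is $g$ with the coordinates outside $I$ set to zero.

The matrix $A(g_I)$ is symmetric and nonnegative, and the vector $P$ is positive. So $\|A(g_I)\|\le2$. By (1),
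$$\sum_{i\in I}h_i\le\sum_{i\in I}T_i\le2k.$$
The inactive coordinates contribute at most $k$ to $\sum h_i$. By (3),
$$d\ge\sum_i\alpha_i^*\ge(1-7\epsilon)L\Big(\sum_ih_i-3k\Big).$$
As $\epsilon\sum h_i\le k$, inequality (2) proves the theorem. □

**Proof of Claim 9.** Put $y_i=e^{z_i}$. Then $y^{\alpha^*}\tilde p(s,z)$ is a polynomial in $y$ of total degree at most $d$, and one of its coefficients has modulus 1. The support of $\nu_i$ gives values $y_i\in[1,e]$ spaced $2e^{-b_i}=o(1/d)$ apart. Choose $d+1$ of them with gaps at least $1/d$, and let $B$ be the largest modulus of the polynomial on the resulting product grid.

Expand the polynomial in the Newton basis of this grid. Only divided differences of total order at most $d$ occur, and each is at most $(2d)^dB$. The corresponding basis polynomials have coefficients at most $4^d$. Thus $1\le(d+1)^k(8d)^dB$.

At each grid point $y^{\alpha^*}\le e^d$, and the mass of $\nu$ is at least $n^{-2k}$. The integrand of $P_s$ has constant sign, so $P_s\ge n^{-2k}e^{-d}B$. □

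**Proof of Claim 10.** Each of the at most $(d+1)^k$ terms of (5) integrates to a product of one-dimensional integrals. By (4) and Lemma 8, a factor with $i\in I$ has modulus at most $L^2$, with or without $\chi_i$. A factor with $i\notin I$ is at most $ne^{|j_i|}$, and $\sum|j_i|\le2d$. So any product of these factors is moderate.

For $i\in S$, replace the factor containing $\chi_i$ by $(-1)^{\alpha_i}g_i$ times the factor without it. By (4) and Lemma 8, this changes the factor by at most $e^{-\epsilon\ell^2/10}$. Make these replacements one at a time. The signs $(-1)^{\alpha_i}$ turn $s^\alpha$ into $(s^S)^\alpha$, as required. □

### 4.2 Proof of Lemma 8

Write $\Theta=\Theta_h(j)$. The first assertion follows from the definition of $\Theta$ and from $\sum_{x\le n\text{ odd}}2/x\le L+2$. If $|j|\ge h\ell/2$, then $\Theta\ge\ell^2/8$, and the second assertion follows from the first.

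Suppose $|j|<h\ell/2$, so that $\Theta=j^2/(2h)$. Let $\zeta$ be $j$ or $j+\mathrm i\pi h$. With $z=\ln x-b$, define
$$F(x)=\frac1x\sqrt{\frac h{2\pi}}\,e^{-hz^2/2+\zeta z}\quad(x>0),\qquad F(x)=0\quad(x\le0).$$
This is a Schwartz function, so Poisson summation gives
$$2\sum_{x\text{ odd}}F(x)=\sum_{r\in\mathbf Z}(-1)^r\sqrt{\frac h{2\pi}}\int_{\mathbf R} e^{-hz^2/2+\zeta z}\exp(\mathrm i\pi re^{b+z})\,dz .$$
The term $r=0$ is $e^{\zeta^2/(2h)}$. For the two choices of $\zeta$ it equals $e^\Theta$ and $(-1)^je^{-\pi^2h/2}e^\Theta$.

For $r\ne0$, shift the contour by $\mathrm i\frac\pi2\operatorname{sgn}r$. The last factor becomes $\exp(-\pi|r|e^{b+z})$, and the modulus of the rest grows by at most $e^{7h}$. With $J=\lfloor\ell\rfloor$ we have $\sum_{r\ne0}e^{-\pi|r|x}\le2J!\,x^{-J}$. So the terms with $r\ne0$ total at most
$$2e^{7h}J!\,e^{-Jb+(j-J)^2/(2h)}\le2e^{7h}J!\,e^{\Theta-J\ell}\le e^{\Theta-\ell^2/2}.$$

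Finally, for $|z|>\ell$ we have $|F(x)|\le x^{-1}\sqrt h\,e^{\Theta-z^2/8}$. Deleting these points changes the sum by $O(\sqrt h\,e^{\Theta-\ell^2/8})$. Taking real parts, $m(j)$ and $m'(j)$ equal their $r=0$ terms up to an error of this size. This proves the lemma. □

## 5. THE AND OF TWO MAJORITIES

For $k=2$ the error term in Theorem 6 dominates. A different argument gives a much more precise answer.

**Theorem 11.** $\mathrm{thr}(\mathsf{AND}_2\circ\mathsf{MAJ}_n)=\frac{\sqrt2}\pi\ln n+O(1)$.

We construct a harmonic map in Section 5.1. It gives the upper bound in Section 5.2 and the lower bound in Section 5.3.

### 5.1 A harmonic map onto the square

Let $\mathbf H$ be the upper half-plane. Split its boundary into $J_1=[-1,0]$, $J_2=[0,1]$, $J_3=[1,\infty]$ and $J_4=[-\infty,-1]$. For $t\notin(-\infty,-1]$ put
$$K(t)=\int_0^1\frac{dr}{\sqrt{r(1-r)(2-r+rt)}} .$$
This is $\sqrt2$ times the complete elliptic integral with parameter $m=(1-t)/2$. We use its classical estimates:

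- $|K(t)|=O(\ln(2+1/|1+t|))$ everywhere;
- $K(t)\asymp\ln\frac2{1+t}$ on $(-1,0]$;
- $K(t)\asymp t^{-1/2}\ln2t$ on $[1,\infty)$.

For $t<-1$, the boundary value from above has positive real part and imaginary part $-K(-t)$. To see the latter, substitute $r=1/(1+(m-1)r')$ in the integral over $1/m<r<1$.

Let $R(t)=\sqrt{t(1-t^2)}$ be the branch on $\mathbf H$ that is positive on $(0,1)$. Define $F$ and $G$ by $F(0)=G(0)=0$ and
$$F'(t)=\kappa K(t)/R(t),\qquad G'(t)=-\mathrm i\kappa K(-t)/R(t).$$
Put $\omega=\kappa/|R|$, and choose $\kappa>0$ so that $\int_0^1\omega(t)K(t)\,dt=1$. We have
$$|F'|+|G'|=O(|t-t_0|^{-2/3})\ \text{ near }t_0\in\{0,\pm1\},\qquad |F'|+|G'|=O(|t|^{-4/3})\ \text{ near }\infty.\tag{6}$$
So $F$ and $G$ extend continuously to the whole boundary. Their derivatives there are as follows.

| | $\operatorname{Re}F'$ | $\operatorname{Re}G'$ | $\operatorname{Im}F'$ | $\operatorname{Im}G'$ |
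|---|---|---|---|---|
| $J_1$ | $0$ | $-\omega K(-t)$ | $-\omega K(t)$ | $0$ |
| $J_2$ | $\omega K(t)$ | $0$ | $0$ | $-\omega K(-t)$ |
| $J_3$ | $0$ | positive | $\omega K(t)$ | $\omega K(t)$ |
| $J_4$ | negative | $0$ | $\omega K(-t)$ | $\omega K(-t)$ |

Let $\Phi=(U,V)=(\operatorname{Re}F,\operatorname{Re}G)$.

**Lemma 12.**

1. *$\Phi$ is a diffeomorphism of $\mathbf H$ onto $(0,1)^2$. It takes $J_1,J_2,J_3,J_4$ to the left, bottom, right and top sides.*
2. $\int_0^1\omega(t)K(-t)\,dt=\int_{|t|>1}\omega(t)K(|t|)\,dt=\sqrt2$.
3. *The matrix $M=D\Phi\,D\Phi^T/\det D\Phi$ has trace $O(r^{-6})$, where $r$ is the distance from $\Phi(t)$ to the nearest corner of the square.*

*Proof.* (1) The Jacobian is $\operatorname{Im}(F'\overline{G'})=\omega^2\operatorname{Re}\big(K(t)\overline{K(-t)}\big)$. Write $K(t)\overline{K(-t)}$ as a double integral. The argument of its integrand has modulus at most $\frac12(\arg(1+t)-\arg(1-t))<\pi/2$, so the integrand has positive real part. Restricting both variables to $[0,1/(2+2|t|)]$ gives
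$$\operatorname{Re}\big(K(t)\overline{K(-t)}\big)=\Omega\big(1/(1+|t|)\big).\tag{7}$$
In particular the Jacobian is positive. By the table and the choice of $\kappa$, the boundary goes once around the unit square as stated. Counting preimages by winding number proves (1).

(2) The two integrals have a common value $a$, because $\operatorname{Im}F$ returns to its initial value along the boundary. The map $(\operatorname{Im}F,\operatorname{Im}G)$ has the same Jacobian as $\Phi$. Its boundary values go once around the triangle with vertices $(0,0),(0,-a),(a,0)$, so it is a diffeomorphism onto that triangle. Comparing areas gives $a^2/2=1$.

(3) Let $\rho=\min(|t-1|,|t+1|,1/|t|)$. By (7),
$$\operatorname{tr}M=\frac{|K(t)|^2+|K(-t)|^2}{\operatorname{Re}\big(K(t)\overline{K(-t)}\big)}=O(\rho^{-2}).$$
By (6), $r=O(\rho^{1/3})$. □

### 5.2 Proof of the upper bound

Let $\mu$ have density $\omega(s)K(-s)/\sqrt2$ on $[0,1]$. Let $\eta$ be the image under $t\mapsto1/t$ of the measure $\omega(t)K(|t|)\,dt/\sqrt2$ on $|t|>1$. By Lemma 12 both are probability measures. For a real constant $c_0$,
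$$\frac\pi{\sqrt2}F(t)=\int\ln(t+s)\,d\mu(s)-\int\ln(1-ts)\,d\eta(s)+c_0 .\tag{8}$$
Indeed, the imaginary parts of both sides are bounded and harmonic in $\mathbf H$, and by the table they have the same boundary values. The real part of (8) extends to real $t$ by monotone convergence.

We replace each measure by $d$ points, using the centroid method of Totik [16].

**Lemma 13.** *Let $\lambda$ be $\mu$ or $\eta$. Cut its support into consecutive intervals $I_1,\dots,I_d$ of mass $1/d$, with centers of mass $\xi_j$. Put*
$$E_\lambda(y)=\sum_j\ln|y-\xi_j|-d\int\ln|y-s|\,d\lambda(s).$$
*Then $E_\lambda(y)\le O(1)$ for all real $y$, and $E_\lambda(y)\ge0$ outside the interior of the support.*

*Proof.* The density $w$ of $\lambda$ is comparable to
$$(s(1-s))^{-1/2}\ln\frac2{1-s}\qquad\text{or}\qquad(1-s^2)^{-1/2}\ln\frac2{|s|}.$$
In either case $w(s)=O\big(w(s')(1+|s-s'|/\operatorname{dist}(s,\{0,\pm1\}))^{3/4}\big)$ for all $s,s'$ in the support. Let $I\subseteq I'$ be subintervals of the support, and let $w_0=\inf_{I'}w$. Integration gives $w_0|I|\le\lambda(I)=O(w_0|I'|^{3/4}|I|^{1/4})$. Hence
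$$\Omega\Big(\frac{|I|}{|I'|}\Big)\le\frac{\lambda(I)}{\lambda(I')}\le O\Big(\Big(\frac{|I|}{|I'|}\Big)^{1/4}\Big).\tag{9}$$

Let $E_j$ be the contribution of $I_j$ to $E_\lambda(y)$. If $y$ is not interior to $I_j$, then $E_j\ge0$ by Jensen's inequality. This proves the second assertion.

Let $\hat I_j$ be the convex hull of $I_j\cup\{y\}$, and let $r_j=|I_j|/|\hat I_j|$. If $r_j\le1/2$, Taylor expansion at $\xi_j$ gives $E_j\le2r_j^2$. If $r_j>1/2$, then $|y-\xi_j|\le2|I_j|$, and the upper bound in (9) gives $E_j\le O(1)$.

It remains to bound $\sum r_j^2$. Moving $y$ to the nearest point of the support only increases each $r_j$, so assume $y\in I_l$. Then $\lambda(\hat I_j)\ge|j-l|/d$. The lower bound in (9) gives $r_j=O(1/(1+|j-l|))$, so the sum is $O(1)$. □

Take $d$ even, and let $a_j$ and $s_j$ be the points obtained from $\mu$ and $\eta$. Define
$$B(t)=c\prod_j(t+a_j),\qquad D(t)=\prod_j(1-ts_j),\qquad X(t)=\frac{B(t)}{D(t)},\qquad Y(t)=\frac{B(-t)}{D(t)},$$
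with $c>0$ to be chosen. Since $\eta$ is symmetric, $D$ is even and has degree $d$. Thus $Y(t)=X(-t)$. By (8),
$$\ln|X(t)|=\frac{\pi d}{\sqrt2}\,U(t)+E_\mu(-t)-E_\eta(1/t)+\text{const}.$$
We have $U=0$ on $J_1$ and $U=1$ on $J_3$, so Lemma 13 gives
$$\min_{J_3}|X|\ \ge\ e^{\pi d/\sqrt2-O(1)}\max_{J_1}|X| .$$
We can therefore choose an even $d=\frac{\sqrt2}\pi\ln n+O(1)$ and a value of $c$ such that
$$|X|<1\text{ on }J_1,\qquad|Y|<1\text{ on }J_2,\qquad|X|>2n\text{ on }J_3,\qquad|Y|>2n\text{ on }J_4.\tag{10}$$

The roots of $B$ lie in $(-1,0)$ and those of $D$ lie outside $[-1,1]$, so $B$ and $D$ are coprime. Let
$$P(x,y)=\operatorname{Res}_t\big(B(t)-xD(t),\,B(-t)-yD(t)\big)\big/\operatorname{Res}(B,D).$$
Up to sign, the numerator is the determinant of a $d\times d$ Bézout matrix. That matrix is bilinear and alternating in its two polynomials, so its entries are affine in $(x,y)$. Hence $P$ has *total* degree at most $d$.

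Fix real $x,y$ with $1\le|x|,|y|\le2n$. By (10), $X(\infty)\neq x$, so $X(t)=x$ has $d$ finite solutions $t_j$, counted with multiplicity. Since $\operatorname{Res}(B-xD,D)=\operatorname{Res}(B,D)$, the product formula for resultants gives
$$P(x,y)=\prod_j\big(y-Y(t_j)\big).$$
We read off the sign of this product.

- Nonreal solutions come in conjugate pairs, which contribute nonnegative factors. The number of real solutions is thus even, and by (10) they lie in $J_2\cup J_4$.
- On $J_2$ the function $X$ is finite and positive, with $X(0)<1$ and $X(1)>2n$. So $J_2$ contains an odd number of solutions if $x>0$, and none if $x<0$. Each contributes the sign of $y$.
- The number of solutions in $J_4$ has the same parity as the number in $J_2$. On $J_4$ both $B(t)$ and $B(-t)$ are positive, so $Y(t_j)$ has the sign of $x$. By (10), each such solution contributes the sign of $-x$.

It follows that $-P\ge0$ when $x,y>0$, and $-P\le0$ in the other three quadrants. The product formula also shows that $P\not\equiv0$. So for generic $\theta_1,\theta_2\in[1,2]$, the polynomial $-P(\theta_1x,\theta_2y)$ has no zero on $Z_n^2$. By Fact 1 it gives the required sign-representation. □

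### 5.3 Proof of the lower bound

The *amoeba* and the *Ronkin function* of a nonzero polynomial $p(x,y)$ are
$$\mathcal A=\{(\ln|x|,\ln|y|):x,y\in\mathbf C\setminus\{0\},\ p(x,y)=0\},$$
$$N(u,v)=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\ln|p(e^{u+\mathrm i\theta},e^{v+\mathrm i\phi})|\,d\theta\,d\phi .$$

**Fact 14** ([5, 12]; see also [9, Section 3]). *Let $p$ be squarefree.*

1. *$N$ is convex, and its gradient lies in the Newton polygon of $p$.*
2. *$\mathcal A$ is closed, and the components of its complement are convex. On each component $N$ is affine with integer gradient, and different components have different gradients.*
3. *Outside a closed null set, $N$ is smooth and satisfies $\det\nabla^2N\ge\pi^{-2}$ on $\mathcal A$.*

Now let $p$ have degree $d$ and be as in Fact 1 for $f=\mathsf{AND}_2$.

**Lemma 15.** *For all positive $x,y\in Z_n$, the point $(\ln x,\ln y)$ lies in $\mathcal A$.*

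*Proof.* Otherwise the loop $\theta\mapsto p(xe^{\mathrm i\theta},w)$ avoids zero for every complex $w$ with $|w|=y$. Its winding number $m$ is then independent of $w$. For $w=\pm y$, conjugation symmetry shows that the argument changes by $\pi m$ as $\theta$ goes from $0$ to $\pi$. So $p(x,y)p(-x,y)$ and $p(x,-y)p(-x,-y)$ both have sign $(-1)^m$. But the first product is negative and the second is positive. □

Replace $p$ by its squarefree part, which has the same amoeba and no larger degree. The distributional Hessian of $N$ is a measure with positive semidefinite values. Write $H(Q)$ for its value on a set $Q$. The next lemma accounts for the gaps between the points of Lemma 15.

**Lemma 16.** *Let $Q\subseteq[0,L]^2$ be an open axis-parallel unit square with lower left corner $(u,v)$. For every positive definite $M$ with $\det M=1$,*
$$\operatorname{tr}(MH(Q))\ge\frac2\pi\Big(1-\big(8e^{-\min(u,v)}\operatorname{tr}M\big)^{1/12}\Big).$$

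*Proof.* Let $\delta=2e^{-\min(u,v)}$. By Lemma 15, every closed axis-parallel square of side $\delta$ inside $Q$ meets $\mathcal A$.

Let $z\in Q$ lie in a component $E$ of the complement of $\mathcal A$. The convex set $E\cap Q$ cannot contain all four points $z\pm(\delta,0)$, $z\pm(0,\delta)$, since their convex hull contains such a square. So $z$ is within $\delta$ of an end of the horizontal or the vertical chord of $E\cap Q$ through $z$.

Suppose $z$ and $z'$ lie in different components. The inequality $(\nabla N(z)-\nabla N(z'))\cdot(z-z')\ge0$ is then strict, because the gradients differ and are locally constant. Along a horizontal line, therefore, $N_u$ increases by at least 1 from each component to the next. The same holds for $N_v$ along a vertical line. Integrating over the lines in both directions gives
$$\operatorname{area}(Q\setminus\mathcal A)\le2\delta\,(2+\operatorname{tr}H(Q)).\tag{11}$$

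Let $\tau=\operatorname{tr}(MH(Q))$. The inequality $\operatorname{tr}(MH)\ge2\sqrt{\det H}$ and Fact 14(3) give $\tau\ge\frac2\pi\operatorname{area}(Q\cap\mathcal A)$. If $\tau\ge1$ we are done. Otherwise $\operatorname{tr}H(Q)\le\tau\operatorname{tr}M\le\operatorname{tr}M$. Since $\operatorname{tr}M\ge2$, inequality (11) gives $\tau\ge\frac2\pi(1-4\delta\operatorname{tr}M)$. Finally, use $\tau\ge0$ and $\min(1,x)\le x^{1/12}$. □

Let $\tilde N(w)=\mathbf E\,N(w+w'+w'')$, where $w'$ is uniform on $[0,1]^2$ and $w''$ is independent with a smooth density supported in $[0,1]^2$. Then $\tilde N$ is smooth and convex, and by Fact 14(1),
$$\tilde N_u\ge0,\qquad\tilde N_v\ge0,\qquad\tilde N_u+\tilde N_v\le d.\tag{12}$$
Put $L'=L-2$, which we may assume is positive. The Hessian of $\tilde N$ at $(u,v)\in[0,L']^2$ is an average of matrices $H(Q)$ whose corners lie above and to the right of $(u,v)$. So it too satisfies the bound of Lemma 16.

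Define $W(t)=\tilde N(L'\Phi(t))$ on $\mathbf H$. We estimate the integral of its Laplacian in two ways.

Since $U$ and $V$ are harmonic, the chain rule and a change of variables give
$$\int_{\mathbf H}\Delta W=\int_{[0,L']^2}\operatorname{tr}(M\,\nabla^2\tilde N)\,du\,dv,$$
with $M$ as in Lemma 12(3). Let $r$ now be the distance from $(u,v)$ to the nearest corner of $[0,L']^2$. Lemmas 12(3) and 16 yield
$$\int_{\mathbf H}\Delta W\ge\frac2\pi L'^2-O\Big(\int_{[0,L']^2}\big(e^{-u/12}+e^{-v/12}\big)\sqrt{L'/r}\;du\,dv\Big)\ge\frac2\pi L'^2-O(L').$$
In the last step we used $r\ge\min(v,L'-v)$ for the first exponential and $r\ge\min(u,L'-u)$ for the second.

On the other hand, Green's theorem gives
$$\int_{\mathbf H}\Delta W=L'\int_{\mathbf R}\big(\tilde N_u\operatorname{Im}F'+\tilde N_v\operatorname{Im}G'\big)\,dt .$$
Here semicircles around $0,\pm1,\infty$ contribute nothing in the limit, by (6) and (12). By the table and (12), the integrand is nonpositive on $J_1\cup J_2$ and at most $d\,\omega(t)K(|t|)$ on $J_3\cup J_4$. Lemma 12(2) bounds the right side by $\sqrt2\,dL'$.

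Comparing the two estimates gives $d\ge\frac{\sqrt2}\pi L-O(1)$. This completes the proof of Theorem 11. □

### 5.4 Discussion

Suppose $p$ has degree $d_1$ in $x$ and degree $d_2$ in $y$. Then $0\le\tilde N_u\le d_1$ and $0\le\tilde N_v\le d_2$. Integrating the bound of Lemma 16 over $[0,L']^2$, with $M$ the identity, gives
$$d_1+d_2\ge\frac2\pi\ln n-O(1).$$
The method of [4] bounds the total degree by $d_1+d_2$. For two majorities it therefore loses a factor of at least $\sqrt2-o(1)$, however the approximants are chosen. By Corollary 7, the corresponding factor for $k$ majorities tends to 1 as $k$ grows.

## 6. CONJECTURES AND FUTURE WORK

- Theorem 6 and Corollary 7(1) leave a factor of two for general monotone $f$, and the lower bound is vacuous when $\Lambda(f)$ is small. Is the lower bound asymptotically correct whenever $\Lambda(f)\to\infty$?
- We conjecture that parts 2 and 3 of Corollary 7 give the correct leading term for all $k=n^{o(1)}$. Our restriction on $k$ comes from the losses in Claims 9 and 10.
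- What is the leading constant for the AND of three majorities?
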